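# Short Proofs for Inexact Tensor Methods with Dynamic Accuracies

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the theorem of Doikov and Nesterov on inexact Tensor Methods of order $p \ge 1$ for composite convex minimization. It states that the global rate $O(1/k^p)$ survives when each subproblem is solved only up to a small multiple of the previous decrease of the objective. We prove it by a single telescoping sum, in which the errors cancel exactly. The argument gives better constants on a wider range of the parameter, and a change of weights gives the same order of convergence for an arbitrary multiple. We also give a short proof of their theorem on the accelerated scheme, under a weaker accuracy requirement.

## 1. Introduction

### 1.1. Motivation

A Tensor Method moves to a minimizer of a regularized Taylor polynomial of the objective. This point is usually computed by an inner algorithm, so one has to decide when to stop it. Doikov & Nesterov (2020), cited below as [DN], proposed to stop when the functional residual of the subproblem is at most
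$$\delta_k = c\,\bigl(F(x_{k-2}) - F(x_{k-1})\bigr),$$
where $F$ is the objective. Their Theorem 2, which we regard as the main result of that paper, says that for small $c$ this rule retains the rate of the exact method.

When the errors are prescribed in advance, the analysis is one telescoping sum. Under the adaptive rule, the errors depend on the residuals being estimated, and the proof in [DN] is considerably longer. We ask *whether one telescoping sum is enough for the adaptive rule too*, and show that it is.

### 1.2. Related Work

Comparing a step with the points of the segment between the iterate and a solution is the standard way to analyze these methods (Nesterov & Polyak, 2006; Nesterov, 2019a). Prescribed errors in function value were treated by Schmidt et al. (2011) for $p = 1$, and by Nesterov (2019b) for Tensor Methods with constant accuracy.

The closest work is [DN], and all algorithms below come from there. Its proof for the adaptive rule sums the weighted errors by parts. This bounds the current residual by a combination of the whole history, and that recurrence is then treated by strong induction with two fitted constants. We know of no other proof, and our comparisons refer to the arXiv text. Our potential contains the previous residual. Such terms are familiar from multistep methods, for example from the Heavy-ball analysis of Ghadimi et al. (2015).

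The accelerated scheme, its potential, and the estimate for starting the inner method originate in (Doikov & Nesterov, 2019). To handle errors there, we perturb the three-point inequality of Chen & Teboulle (1993). For the quadratic prox-function, inequalities with a similar free parameter are used in the analysis of Catalyst (Lin et al., 2018; Kulunchakov & Mairal, 2019). The property of the prox-function that we need is a special case of the relaxed triangle scaling of Hanzely et al. (2018).

### 1.3. Contributions

- **The adaptive rule.** We choose the comparison point slightly closer to the solution than in the exact analysis. The extra decrease cancels the error (Lemma 2), so no recurrence over the history arises. The resulting Theorem 2 contains Theorem 2 of [DN], with its constants.

- **The accelerated scheme.** We prove Theorem 6 of [DN] by summing one inequality for one potential (Theorem 4). The original proof tracks the exact minimizers of the subproblems and solves two nested nonlinear recurrences. Our argument admits outer accuracies $c/k^s$ with any $s > 2$, in place of $s = p + 2$.

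For completeness, we include the prescribed rule (Theorem 1, with the proof from [DN]) and the linear rate needed for acceleration (Theorem 3, a small refinement of theirs). We do not revisit their results on local convergence and averaging, whose proofs already take a few lines.

### 1.4. Contents

Section 2 fixes the notation. Section 3 treats the monotone methods and contains the main theorem. Section 4 is devoted to acceleration. The key lemmas are proved where they are stated, and the theorems are deduced from them in the supplementary material. No result of [DN] is used without proof.

## 2. Notation

Let $\mathbb{E}$ be a finite-dimensional real vector space with the Euclidean norm $\|x\| = \langle Bx, x\rangle^{1/2}$, where $B = B^* \succ 0$. Multilinear forms carry the induced norm. We consider the problem
$$\min_{x \in \mathbb{E}} \bigl\{ F(x) \equiv f(x) + \psi(x) \bigr\}. \tag{1}$$
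Here $\psi$ is proper, closed and convex, while $f$ is convex and $p$ times differentiable on $\operatorname{dom}\psi$. We assume that (1) has a solution $x^*$, and put $F^* = F(x^*)$. For the iterates $x_k$ of a method, we write
$$r_k \stackrel{\mathrm{def}}{=} F(x_k) - F^* \ge 0.$$
For any sequence of weights $\{A_k\}$, we write $a_k \stackrel{\mathrm{def}}{=} A_k - A_{k-1}$.

## 3. Inexact Tensor Methods

### 3.1. High-Order Model of the Objective

**Assumption 1.** *For some $L_p > 0$ and all $x, y \in \operatorname{dom}\psi$,*
$$\|D^p f(x) - D^p f(y)\| \le L_p \|x - y\|. \tag{2}$$

As in [DN], we fix $H := pL_p$ and use the model
$$\Omega_H(x; y) \stackrel{\mathrm{def}}{=} f(x) + \sum_{i=1}^{p} \frac{1}{i!} D^i f(x)[y - x]^i + \frac{H\|y - x\|^{p+1}}{(p+1)!} + \psi(y).$$
By (2), the Taylor remainder of $f$ is at most $L_p\|y - x\|^{p+1}/(p+1)!$ in absolute value. Hence
$$F(y) \le \Omega_H(x; y) \le F(y) + \frac{L_p}{p!}\|y - x\|^{p+1}, \qquad x, y \in \operatorname{dom}\psi. \tag{3}$$

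**Definition 1.** *A point $T \in \operatorname{dom}\psi$ is a $\delta$-step from $x$ if $\Omega_H(x; T) \le \min_y \Omega_H(x; y) + \delta$.*

By (3), every such point satisfies
$$F(T) \le \Omega_H(x; y) + \delta \le F(y) + \frac{L_p}{p!}\|y - x\|^{p+1} + \delta, \qquad y \in \operatorname{dom}\psi. \tag{4}$$

### 3.2. Monotone Inexact Methods

> **Algorithm 1: Monotone Inexact Tensor Method**
>
> Choose $x_0 \in \operatorname{dom}\psi$. For $k = 1, 2, \dots$:
> 1. Choose $\delta_k \ge 0$ and compute a $\delta_k$-step $T_k$ from $x_{k-1}$.
> 2. Set $x_k := T_k$ if $F(T_k) < F(x_{k-1})$, and $x_k := x_{k-1}$ otherwise.

This is Method I of [DN]. Their Method II is the special case in which every $T_k$ is required to decrease $F$, so our results cover both. Denote
$$D \stackrel{\mathrm{def}}{=} \sup\bigl\{\|x - x^*\| : F(x) \le F(x_0)\bigr\}, \qquad C \stackrel{\mathrm{def}}{=} \frac{L_p D^{p+1}}{p!}.$$

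**Lemma 1.** *Let $D < +\infty$. For all $k \ge 1$ and $t \in [0, 1]$,*
$$r_k \le (1 - t)\, r_{k-1} + C t^{p+1} + \delta_k. \tag{5}$$

**Proof.** Apply (4) with $x = x_{k-1}$ and $y = (1 - t)x_{k-1} + t x^*$. Then use $F(x_k) \le F(T_k)$, convexity of $F$, and the bound $\|x_{k-1} - x^*\| \le D$, which holds by monotonicity. $\square$

For prescribed errors, summing (5) with suitable weights gives the following.

**Theorem 1** ([DN], Theorem 1). *Let $D < +\infty$, $c \ge 0$, and $\delta_k := c/k^{p+1}$. Then, for all $k \ge 1$, Algorithm 1 satisfies*
$$F(x_k) - F^* \le \frac{(p+1)^{p+1} L_p D^{p+1}}{p!\,k^p} + \frac{c}{k^p}.$$

We turn to the adaptive rule. Let $c \ge 0$ and $\delta_1 \ge 0$ be fixed, and set
$$\boxed{\;\delta_k := c\,\bigl(F(x_{k-2}) - F(x_{k-1})\bigr), \qquad k \ge 2.\;} \tag{6}$$
The usual choice in (5) is $t = a_k/A_k$. The weighted errors $cA_k(r_{k-2} - r_{k-1})$ then fail to telescope, because the weights grow: two consecutive terms leave behind $c\,a_{k+1} r_{k-1}$. However, $t$ belongs to the analysis only, and increasing it by $c\,a_{k+1}/A_k$ removes exactly this amount.

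**Lemma 2.** *Let $D < +\infty$, let (6) hold, and let $0 < A_1 \le A_2 \le \dots$. Put*
$$V_k \stackrel{\mathrm{def}}{=} A_k r_k + c A_{k+1} r_{k-1} \quad (k \ge 1), \qquad t_k \stackrel{\mathrm{def}}{=} \frac{a_k + c\,a_{k+1}}{A_k} \quad (k \ge 2).$$
*Then, for every $k \ge 2$ with $t_k \le 1$,*
$$V_k \le V_{k-1} + C A_k t_k^{p+1}. \tag{7}$$

**Proof.** Take $t = t_k$ in (5) and multiply by $A_k$:
$$\begin{aligned} A_k r_k &\le (A_{k-1} - c\,a_{k+1})\, r_{k-1} + cA_k (r_{k-2} - r_{k-1}) + C A_k t_k^{p+1} \\ &= V_{k-1} - cA_{k+1} r_{k-1} + C A_k t_k^{p+1}. \qquad \square \end{aligned}$$

Summing (7) with $A_k = k^{p+2}$ gives the main theorem.

**Theorem 2.** *Let $D < +\infty$, and let the accuracies follow rule (6) with $\kappa \stackrel{\mathrm{def}}{=} c\,(3^{p+2} - 2^{p+2}) \le 1$. Then, for all $k \ge 1$, Algorithm 1 satisfies*
$$F(x_k) - F^* \le \frac{(p + 2 + \kappa)^{p+1} L_p D^{p+1}}{p!\,k^p} + \frac{\delta_1 + c\,2^{p+2} r_0}{k^{p+2}}. \tag{8}$$
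*In particular, for every $0 \le c < \frac{1}{(p+2)3^{p+1} - 1}$,*
$$F(x_k) - F^* \le \frac{\gamma L_p D^{p+1}}{p!\,k^p} + \frac{\beta}{k^{p+2}}, \tag{9}$$
*where*
$$\gamma = \frac{(p+2)^{p+1}}{1 - c\,\bigl((p+2)3^{p+1} - 1\bigr)}, \qquad \beta = \frac{\delta_1 + c\,2^{p+2} r_0}{1 - c\,\bigl((p+2)^2/(p+1) - 1\bigr)}.$$

Estimate (9) is Theorem 2 of [DN]. Our proof also avoids a slip in the original induction step. There, the sum $\sum_{i \le k-2} (i+2)^{p+1}/i^{p+2}$, which grows like $\log k$, is replaced by the bounded sum $\sum_{i \le k-2} 1/i^{p+2}$. As printed, that step does not justify the term $\beta/k^{p+2}$. Theorem 2 confirms that the statement is correct.

**Remark 1.** The rate $O(1/k^p)$ holds for *every* $c \ge 0$. Take $A_k = (k + b)^{p+1}$ with $b = 3(p+1)(1 + c)$. Since $k + b \ge p$, we have
$$a_k \le a_{k+1} \le (p+1)(k + b + 1)^p \le 3(p+1)(k + b)^p.$$
Thus $t_k \le b/(k + b) \le 1$, and (7) gives $V_k \le V_{k-1} + b^{p+1}C$. Summing, and using $r_1 \le r_0$, we get
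$$F(x_k) - F^* \le \frac{b^{p+1} C}{k^p} + \frac{(1 + c)(b + 2)^{p+1} r_0}{k^{p+1}}.$$

For Section 4, we need the linear rate. Suppose that, for some $\sigma_{p+1} > 0$,
$$F(x) - F^* \ge \frac{\sigma_{p+1}}{p+1}\|x - x^*\|^{p+1}, \qquad x \in \operatorname{dom}\psi. \tag{10}$$
This holds whenever $F$ is uniformly convex of degree $p + 1$ with constant $\sigma_{p+1}$. Denote
$$\omega_p \stackrel{\mathrm{def}}{=} \max\Bigl\{\frac{(p+1)^2 L_p}{p!\,\sigma_{p+1}},\, 1\Bigr\}, \qquad q \stackrel{\mathrm{def}}{=} \frac{p}{p+1}\,\omega_p^{-1/p}.$$

**Theorem 3.** *Let (10) hold, and let the accuracies follow rule (6) with any $c \ge 0$. Then, for all $k \ge 1$, Algorithm 1 satisfies*
$$F(x_{k+1}) - F^* \le \Bigl(1 - \frac{q}{\max\{1,\, c + q\}}\Bigr)\bigl(F(x_{k-1}) - F^*\bigr). \tag{11}$$

This factor never exceeds the factor $1 - q + c$ of Theorem 3 in [DN], where $c < q$ is assumed.

## 4. Acceleration

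Consider the following prox-function and its Bregman divergence:
$$d(x) = \frac{1}{p+1}\|x - x_0\|^{p+1}, \qquad \beta_d(v; x) = d(x) - d(v) - \langle \nabla d(v), x - v\rangle.$$
In this section, $A_k := k^{p+1}/L_p$. The accelerated scheme of [DN] approximately minimizes the functions
$$h_{k+1}(x) \stackrel{\mathrm{def}}{=} A_{k+1} f\Bigl(\frac{a_{k+1}x + A_k x_k}{A_{k+1}}\Bigr) + a_{k+1}\psi(x) + \beta_d(v_k; x).$$
Each of them is closed and coercive, so it attains its minimal value $h_{k+1}^*$.

> **Algorithm 2: Accelerated Scheme**
>
> Choose $x_0 \in \operatorname{dom}\psi$ and set $v_0 := x_0$. For $k = 0, 1, \dots$:
> 1. Choose $\zeta_{k+1} \ge 0$ and find $v_{k+1}$ with $h_{k+1}(v_{k+1}) - h_{k+1}^* \le \zeta_{k+1}$.
> 2. Set $x_{k+1} := (a_{k+1}v_{k+1} + A_k x_k)/A_{k+1}$.

Step 1 is carried out by Algorithm 1, started at $v_k$. The first term of $h_{k+1}$ serves as the smooth part. Since $a_{k+1}/A_{k+1} \le (p+1)/(k+1)$, its $p$th derivative has the Lipschitz constant
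$$L_p A_{k+1}\Bigl(\frac{a_{k+1}}{A_{k+1}}\Bigr)^{p+1} \le (p+1)^{p+1}. \tag{12}$$

As in Section 3, we handle the error by a comparison along a segment. Put $K \stackrel{\mathrm{def}}{=} 2^{2p+3}$. An elementary computation (Lemma 4 in the supplementary material) shows that, for all $v, x \in \mathbb{E}$ and $\theta \in [0, 1]$,
$$\beta_d\bigl(v;\, v + \theta(x - v)\bigr) \le K\theta^2 \beta_d(v; x), \qquad \|x - v\|^{p+1} \le K \beta_d(v; x). \tag{13}$$

**Lemma 3.** *Let $h : \operatorname{dom}\psi \to \mathbb{R}$ be such that $h - d$ is convex, and let $h(v) \le \inf h + \zeta$. Then, for all $x \in \operatorname{dom}\psi$ and $\theta \in (0, 1]$,*
$$h(v) + \beta_d(v; x) \le h(x) + \frac{\zeta}{\theta} + K\theta\,\beta_d(v; x). \tag{14}$$

**Proof.** The function $h - \beta_d(v; \cdot)$ is convex and equals $h(v)$ at $v$. So, for $y = v + \theta(x - v)$,
$$h(v) - \zeta \le h(y) \le (1 - \theta)h(v) + \theta\bigl(h(x) - \beta_d(v; x)\bigr) + \beta_d(v; y).$$
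Bound the last term by (13), rearrange, and divide by $\theta$. $\square$

**Theorem 4.** *Let $c \ge 0$, $s > 2$, and*
$$\boxed{\;\zeta_k := c/k^{s}.\;}$$
*Put $S = \sum_{i \ge 1} i^{-s/2}$. Then, for all $k \ge 1$, Algorithm 2 satisfies*
$$F(x_k) - F^* \le \frac{L_p\bigl(\|x_0 - x^*\|^{p+1} + 4KS^2 c\bigr)}{k^{p+1}}. \tag{15}$$
*Suppose also that $c > 0$, and that the inner method uses $\delta_1 \le c$ and rule (6) with some constant $c' \ge 0$. Then, for every $k \ge 0$, it finds $v_{k+1}$ within*
$$O\Bigl(1 + \log\frac{(k+1)\bigl(\|x_0 - x^*\|^{p+1} + c\bigr)}{c}\Bigr) \tag{16}$$
*steps. The hidden constant depends only on $p$, $s$, and an upper bound for $c'$.*

Theorem 6 of [DN] is the case $s = p + 2$, with $c' < 1$ and with the choice $\delta_1 = c$ made in its proof. The additive $1$ in (16), left implicit there, matters only for $k = 0$. By Theorem 4, the single rule $\zeta_k = c/k^3$ is sufficient for methods of all orders.

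## References

Adil, D., Kyng, R., Peng, R., and Sachdeva, S. Iterative refinement for $\ell_p$-norm regression. In *ACM-SIAM Symposium on Discrete Algorithms*, 2019.

Chen, G. and Teboulle, M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

Doikov, N. and Nesterov, Y. Contracting proximal methods for smooth convex optimization. arXiv:1912.07972, 2019. Published in *SIAM Journal on Optimization*, 2020.

[DN] Doikov, N. and Nesterov, Y. Inexact tensor methods with dynamic accuracies. In *International Conference on Machine Learning*, 2020. arXiv:2002.09403.

Ghadimi, E., Feyzmahdavian, H. R., and Johansson, M. Global convergence of the Heavy-ball method for convex optimization. In *European Control Conference*, 2015.

Hanzely, F., Richtárik, P., and Xiao, L. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. arXiv:1808.03045, 2018.

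Kulunchakov, A. and Mairal, J. A generic acceleration framework for stochastic composite optimization. In *Advances in Neural Information Processing Systems*, 2019. arXiv:1906.01164.

Lin, H., Mairal, J., and Harchaoui, Z. Catalyst acceleration for first-order convex optimization: from theory to practice. *Journal of Machine Learning Research*, 18(212):1–54, 2018.

Nesterov, Y. Implementable tensor methods in unconstrained convex optimization. *Mathematical Programming*, 2019a.

Nesterov, Y. Inexact basic tensor methods. *CORE Discussion Papers* 2019/23, 2019b.

Nesterov, Y. and Polyak, B. T. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108(1):177–205, 2006.

Schmidt, M., Le Roux, N., and Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. In *Advances in Neural Information Processing Systems*, 2011.

---

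# Supplementary Material

## A. Auxiliary Results

The next lemma is needed only for the accelerated scheme. It rests on a two-sided estimate of a standard type; see Adil et al. (2019) for an $\ell_p$ analogue.

**Lemma 4.** *Both inequalities (13) hold with $K = 2^{2p+3}$.*

**Proof.** By translation, assume $x_0 = 0$. Let $u = x - v \ne 0$ and $M = \max\{\|v\|, \|x\|\}$, so that $\|u\| \le 2M$. By Taylor's formula,
$$\beta_d(v; v + \theta u) = \int_0^\theta (\theta - \tau)\,\langle \nabla^2 d(v + \tau u)u, u\rangle\, d\tau.$$
The quantity
$$\langle \nabla^2 d(y)u, u\rangle = \|y\|^{p-1}\|u\|^2 + (p-1)\|y\|^{p-3}\langle By, u\rangle^2,$$
extended to $y = 0$ by continuity, lies between $\|y\|^{p-1}\|u\|^2$ and $p\|y\|^{p-1}\|u\|^2$.

We have $\|v + \tau u\| \le M$ on $[0, 1]$. Also, $\|v + \tau u\| \ge M/2$ on one of the intervals $[0, \frac14]$ and $[\frac34, 1]$. The integral of $1 - \tau$ over either interval is at least $\frac{1}{32}$. Therefore,
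$$\beta_d(v; v + \theta u) \le \frac{p}{2}\,\theta^2 M^{p-1}\|u\|^2, \qquad \beta_d(v; x) \ge 2^{-p-4} M^{p-1}\|u\|^2.$$
The first inequality in (13) now follows from $p \le 2^p$, and the second from $M \ge \|u\|/2$. $\square$

## B. Proof of Theorem 1

Let $A_k = k^{p+1}$, and take $t = a_k/A_k \le (p+1)/k$ in (5). After multiplying by $A_k$, we get
$$A_k r_k \le A_{k-1} r_{k-1} + (p+1)^{p+1} C + c.$$
Sum these inequalities, starting from $A_0 = 0$, and divide by $A_k$. $\square$

## C. Proof of Theorem 2

Let $A_k = k^{p+2}$, so that $\kappa = c\,a_3$. For $k \ge 2$, put $m = k - 1 \ge 1$. Then $a_{k+1} = (m+2)^{p+2} - (m+1)^{p+2}$ is a polynomial in $m$ of degree $p + 1$ with nonnegative coefficients, whose sum is $a_3$. Hence
$$c\,a_{k+1} \le \kappa\,(k-1)^{p+1} \le A_{k-1}.$$
This shows that $t_k \le 1$. Together with $a_k \le (p+2)k^{p+1}$, it also gives $t_k \le (p + 2 + \kappa)/k$. By Lemma 2,
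$$V_k \le V_{k-1} + (p + 2 + \kappa)^{p+1} C\,k, \qquad k \ge 2.$$
By (5) with $t = 1$, we have $V_1 \le C + \delta_1 + c\,2^{p+2} r_0$. Summing, and using $1 + 2 + \dots + k \le k^2$, we obtain
$$k^{p+2} r_k \le V_k \le (p + 2 + \kappa)^{p+1} C\,k^2 + \delta_1 + c\,2^{p+2} r_0,$$
which is (8).

It remains to compare the constants. In the range of (9), we have $\kappa \le c\,\bigl((p+2)3^{p+1} - 1\bigr) < 1$. So (8) applies, and
$$(p + 2 + \kappa)^{p+1} \le (p+2)^{p+1} e^{\kappa} \le \frac{(p+2)^{p+1}}{1 - \kappa} \le \gamma.$$
Since the denominator of $\beta$ lies in $(0, 1]$, (8) implies (9). $\square$

## D. Proof of Theorem 3

Apply (4) with $x = x_k$ and $y = (1 - t)x_k + t x^*$, where $t = \omega_p^{-1/p} \in (0, 1]$. By convexity and (10),
$$r_{k+1} \le \Bigl(1 - t + \frac{\omega_p t^{p+1}}{p+1}\Bigr) r_k + \delta_{k+1} = (1 - q - c)\, r_k + c\, r_{k-1}.$$
Let $m = \max\{1, c + q\}$. Adding $(m - 1) r_{k+1} \le (m - 1) r_k$, and then using $r_k \le r_{k-1}$, we get
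$$m\, r_{k+1} \le (m - q - c)\, r_k + c\, r_{k-1} \le (m - q)\, r_{k-1}. \qquad \square$$

## E. Proof of Theorem 4

Denote $R = \|x_0 - x^*\|$ and $\Phi_k = A_k r_k + \beta_d(v_k; x^*)$. Then $\Phi_0 = R^{p+1}/(p+1)$.

Add the constant $A_k\psi(x_k) - A_{k+1}F^*$ to $h_{k+1}$. This affects neither the outer nor the inner method. By convexity of $f$ and of $\psi$, respectively, we then have
$$h_{k+1}(x^*) \le \Phi_k, \qquad h_{k+1}(x) \ge A_{k+1}\Bigl(F\Bigl(\frac{a_{k+1}x + A_k x_k}{A_{k+1}}\Bigr) - F^*\Bigr) \ge 0 \tag{17}$$
for all $x \in \operatorname{dom}\psi$. In particular, $h_{k+1}(v_{k+1}) \ge A_{k+1} r_{k+1}$.

*Outer iterations.* Apply Lemma 3 to $h_i$, with $v = v_i$, $x = x^*$, and $\theta = \theta_i := i^{-s/2}/(2KS)$. In view of (17),
$$\Phi_i \le \Phi_{i-1} + \frac{\zeta_i}{\theta_i} + K\theta_i \Phi_i, \qquad i \ge 1.$$
Note that $\sum_i \zeta_i/\theta_i = 2KS^2c$ and $\sum_i K\theta_i = \frac12$. Let $\Phi_j$ be the largest of $\Phi_0, \dots, \Phi_k$. Summing over $1 \le i \le j$ gives $\Phi_j \le \Phi_0 + 2KS^2c + \frac12\Phi_j$. Hence
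$$\Phi_k \le R^{p+1} + 4KS^2c, \qquad k \ge 0, \tag{18}$$
which implies (15).

*Inner iterations.* Write $h = h_{k+1}$, let $z^*$ be its minimizer, and let $z_0 = v_k, z_1, z_2, \dots$ be the inner iterates. Lemma 3 with $\zeta = 0$ and $\theta \to 0$, followed by (13), gives
$$h(x) - h^* \ge \beta_d(z^*; x) \ge \frac{1}{K}\|x - z^*\|^{p+1}.$$
So $h$ satisfies (10), and by (12) its condition number $\omega_p$ is bounded in terms of $p$ alone. By Theorem 3,
$$h(z_{2j+1}) - h^* \le \lambda^j \bigl(h(z_1) - h^*\bigr), \qquad j \ge 0,$$
where $\lambda < 1$ depends only on $p$ and an upper bound for $c'$.

For the first step, apply (4) to $h$ with $y = x^*$. By (17), $h(x^*) - h^* \le \Phi_k$. By (13), $\|x^* - v_k\|^{p+1} \le K\Phi_k$. Using (12) and (18), we conclude that
$$h(z_1) - h^* \le \Bigl(1 + \frac{K(p+1)^{p+1}}{p!}\Bigr)\Phi_k + \delta_1 = O\bigl(R^{p+1} + c\bigr).$$
Therefore the accuracy $\zeta_{k+1} = c/(k+1)^s$ is reached within the number of steps stated in (16). $\square$
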